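# On the Least Maximum Deviation of a Thinned Sample Density

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with density $f$, and suppose that those with indices in a set $R$ are discarded before $f$ is estimated. The sample density with kernel $K$ and bandwidth $1/\tau$ becomes

$$f_{n,R}(x)=\frac{\tau}{n-|R|}\sum_{i\notin R}K(\tau(x-X_i)).\tag{1.1}$$

Write $f(x;\tau)=Ef_{n,\emptyset}(x)$ and, for $0\le r<n$,

$$M_n(r)=\min_{|R|\le r}\ \sup_{a\le x\le b}\ \sqrt{\frac{n}{2\tau\log\tau}}\ \frac{|f_{n,R}(x)-f(x;\tau)|}{\sqrt{f(x)}}.\tag{1.2}$$

Let $M_n^+(r)$ be the same quantity without the absolute value. These are lower bounds for the error of every rule that rejects at most $r$ observations, even a rule that knows $f$. We assume throughout:

**(A)** $f$ is bounded, and is positive and continuous near $[a,b]$, where $a<b$. Its minimum on $[a,b]$ is denoted by $f_0$.

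**(B)** $K$ is integrable, $\int K=1$, and $\int_w^{w+1}|K|=o(1/|w|)$ as $|w|\to\infty$. Either $K$ is Lipschitz, or it is right continuous and of bounded variation. It may change sign.

**(C)** $\tau=\tau_n\to\infty$, $\tau\log\tau=o(n)$, and $\log n=O(\log\tau)$.

Woodroofe (1966) proved that $M_n(0)$ and $M_n^+(0)$ converge in probability to $\|K\|_2$ for nonnegative Lipschitz kernels. His hypotheses imply (A)–(C), and under them the bias is negligible, so that $f(x;\tau)$ may be replaced by $f(x)$ in (1.2). Almost sure, multivariate and functional versions are due to Stute (1982), Deheuvels and Mason (1992), Giné and Guillou (2002) and Mason (2004). All concern the whole sample.

It is also known that discarding observations can make a sample fit its distribution unusually well. See Álvarez-Esteban et al. (2012) for the Wasserstein distance and Dwivedi et al. (2019) for sequential thinning. Closest to our problem, Bilyk and Steinerberger (2025) reduce the Kolmogorov distance to $O(r^{-1}\log n)$ by at most $r\le n/1000$ sequential deletions. For $K$ of bounded variation, an integration by parts then gives $M_n(r)=O_P(r^{-1}\sqrt{n\tau\log\tau})$. We know of no earlier lower bound or limit theorem for $M_n(r)$.

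Here we determine exactly how far deletion can lower Woodroofe's constant. For $z\ge0$ put

$$\Gamma(z)=\sup\Big\{\|\varphi\|_2-z\int\varphi\ :\ \varphi=\mu*K\ge0,\ \|\mu\|\le1\Big\},\tag{1.3}$$

where $\mu$ is a signed measure and $\|\mu\|$ is its total variation. Theorem 5.1 gives, under (A)–(C), the limits in probability

$$M_n(r_n)\to\begin{cases}\max\{\sqrt{1-\gamma}\,\|K\|_2,\ \Gamma(0)\}&\text{if } r_n=\tau^{\gamma+o(1)}\sqrt{n/\tau},\quad 0\le\gamma<1,\\[2pt] \Gamma(\theta\sqrt{f_0})&\text{if } r_n\sim\theta\sqrt{2n\tau\log\tau},\quad 0<\theta<\infty.\end{cases}\tag{1.4}$$

In the first case $M_n^+(r_n)\to\sqrt{1-\gamma}\,\|K\|_2$. The limits are attained by rules that know $n$ and $f$ and decide on each observation when it arrives.

We shall see that $\Gamma(0)=\|K\|_2$ if and only if $K\ge0$. Thus positivity of the kernel is precisely what protects the two-sided constant against $o(\sqrt{n\tau\log\tau})$ deletions. The one-sided constant can be lowered with a number smaller by nearly a factor $\tau$.

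For $K\ge0$ the choice $\varphi=K$ gives $\Gamma(z)\ge\|K\|_2-z$. This reflects the fact that a trough can be raised only through the denominator of (1.1). For the rectangular kernel it is the only obstruction, but in general there are others. When the zero set of the Fourier transform $\hat K$ has countable boundary, that set alone determines the point $z^*$ at which $\Gamma$ vanishes. For example:

| Kernel | $z^*$ |
|---|---|
| rectangular $1_{[-1/2,1/2)}$, triangular $(1-\lvert w\rvert)_+$ | $1$ |
| Fejér $(1-\cos w)/(\pi w^2)$ | $\sqrt{\kappa/2\pi}$ |
| Epanechnikov, normal | $\infty$ |

Here $\kappa=0.68698\ldots$ is the constant of Garsia, Rodemich and Rumsey (1969), which also governs the largest eigenvalue of a random Toeplitz matrix (Sen and Virág, 2013). For the standard normal kernel, $\log\Gamma(z)\sim-2\pi^2z^4/\kappa^2$ as $z\to\infty$. When the limit of $M_n(r_n)$ is zero, we do not determine the rate of approach.

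Section 2 rescales the problem and proves two standard estimates. Section 3 studies (1.3), and contains the approximation theorem on which the deletion rule rests. Section 4 counts the places that need correction and shows that useful deletions cannot be concentrated. The limit theorem is proved in Section 5.

## 2. Preliminaries.

We abbreviate "with probability tending to one" by w.h.p. A *mollifier* $\rho$ is a smooth probability density supported in $[-1,1]$. A function is *regular* if it is integrable and is either Lipschitz or right continuous of bounded variation. Regular functions are bounded. Every $\mu*K$ is regular, and in particular so is $K-\rho*K$. We write $g_+$ and $g_-$ for the positive and negative parts of $g$, and $\hat g(\xi)=\int e^{i\xi w}g(w)\,dw$.

Put

$$m=n/\tau,\qquad s=\sqrt{2m\log\tau},\qquad I=[a\tau,b\tau],\qquad Y_i=\tau X_i,\qquad p(u)=f(u/\tau).$$

Then $\tau s=\sqrt{2n\tau\log\tau}$, and (C) gives $\log n=o(s)$ and $s=o(m)$. For $n'\le n$ define

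$$W_{n'}=\frac1s\Big(\sum_{i\le n'}\delta_{Y_i}-\frac{n'}{\tau}\,p(u)\,du\Big),\qquad \nu_R=\frac1s\sum_{i\in R}\delta_{Y_i},\qquad t_R=\frac{|R|}{\tau s},$$

and on $I$ let

$$\Delta_R=\frac{K*(W_n+t_R\,p-\nu_R)}{\sqrt p}.\tag{2.1}$$

Since $f(x;\tau)=K*p(\tau x)$, we have

$$\sqrt{\frac{n}{2\tau\log\tau}}\ \frac{f_{n,R}(x)-f(x;\tau)}{\sqrt{f(x)}}=\frac{n}{n-|R|}\,\Delta_R(\tau x).\tag{2.2}$$

The factor $n/(n-|R|)$ tends to one when $|R|=O(\tau s)$. By (A) and dominated convergence, every integrable $g$ satisfies

$$g*p(y)=p(y)\int g+o(1)\quad\text{uniformly in } y\in I.\tag{2.3}$$

We use Bernstein's inequality in the following form. If $S$ is a sum of independent centered variables bounded in absolute value by $\beta$, and $\operatorname{Var}S\le\sigma^2$, then

$$P(|S|>\sigma\sqrt{2x}+\beta x)\le2e^{-x}.\tag{2.4}$$

**Lemma 2.1.** *Let $H$ be regular and $v_n$ bounded. Consider at most $n$ independent random points $Z_i$, each of which may be absent with some probability. Suppose that their total mean measure $\Lambda$ has density at most $v_nm$, and put $V=s^{-1}(\sum\delta_{Z_i}-\Lambda)$. Then with probability $1-O(1/n)$,*

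$$\sup_{|u|\le n}|H*V(u)|\le C_0\sqrt{v_n}\,\|H\|_2+o(1).$$

*The constant $C_0$ depends only on the sequence $\tau$, and the error terms are uniform in the laws of the $Z_i$.*

**Proof.** At the $2n^2+1$ multiples of $1/n$ in $[-n,n]$, apply (2.4) with $\sigma^2=v_nm\|H\|_2^2$ and $x=3\log n$. By (C) this gives the bound on the grid. If $H$ is Lipschitz, $H*V$ changes by $O(1/s)$ between grid points.

Otherwise let $H_n(w)$ be the variation of $H$ on $[w,w+1/n]$. These functions are uniformly bounded and $\|H_n\|_1=O(1/n)$. The change of $H*V$ on $[u,u+1/n]$ is at most $H_n*V(u)+2v_nm\|H_n\|_1/s$. This is $o(1)$ at all grid points $u$, by the grid bound applied to $H_n$. ∎

**Lemma 2.2.** *Let $\varphi$ be regular with $\|\varphi\|_2>0$, and let $c>0$.*

*(i) Uniformly in $y\in I$ and $n'\le n$,*

$$P\big(|\varphi*W_{n'}(y)|>c\|\varphi\|_2\sqrt{p(y)}\big)\le\tau^{-c^2+o(1)}.$$

*(ii) If $0<\gamma<1-c^2$ and $a\le a'<b'\le b$, then w.h.p. more than $\tau^\gamma$ integers $y\in[a'\tau,b'\tau]$ satisfy $\varphi*W_n(y)>c\|\varphi\|_2\sqrt{p(y)}$.*

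**Proof.** Part (i) follows from (2.4), with (2.3) applied to $\varphi^2$.

In (ii) there is room to increase $c$ slightly, so sufficiently small uniform errors are harmless. Multiplying $\varphi$ by a wide Lipschitz cutoff and applying Lemma 2.1 to the remainder, we may assume that $\varphi$ has compact support.

Next replace the number of observations by an independent Poisson variable with mean $n$, keeping the centering. This adds or removes $O_P(\sqrt n)$ points. Their centered contribution is uniformly $o_P(1)$ by Lemma 2.1, and their mean contribution is $O_P(\sqrt n/(\tau s))=o_P(1)$.

For the Poisson sample, the variables $\zeta_y=\varphi*W_n(y)/(\|\varphi\|_2\sqrt{p(y)})$ are independent when $y$ runs over the multiples of a large fixed integer. For real $\lambda$,

$$\log E\,e^{2\lambda\zeta_y\log\tau}=m\int(e^g-1-g)\,p=(\lambda^2+o(1))\log\tau,$$

because $g(v)=2\lambda(\log\tau)\,\varphi(y-v)/(s\|\varphi\|_2\sqrt{p(y)})$ tends uniformly to zero. The Gärtner–Ellis theorem, applied along an arbitrary sequence $y_n\in I$, gives $P(\zeta_y>c)=\tau^{-c^2+o(1)}$ uniformly. The number of exceedances among these independent variables has mean $\tau^{1-c^2+o(1)}$ and variance at most its mean. Chebyshev's inequality completes the proof. ∎

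## 3. An Extremal Problem.

We need two classical facts (Rudin, 1962, Chapter 7). Let $Z=\{\xi:\hat K(\xi)=0\}$ and $g\in L_1$.

* *Wiener's lemma.* If $\hat g$ has compact support disjoint from $Z$, then $g=\mu*K$ for some $\mu\in L_1$.
* *Spectral synthesis.* If $Z$ has countable boundary and $\hat g=0$ on $Z$, then $g$ is an $L_1$ limit of functions $\mu*K$ with $\mu\in L_1$.

For real $g$ we may take $\mu$ real. Since $\hat K(0)=1$, Wiener's lemma applies to a multiple of a sufficiently wide Fejér kernel. We may therefore fix

$$\psi=\mu_0*K\ge0\quad\text{with}\quad\psi\ge1\text{ on }[-2,2].\tag{3.1}$$

**Lemma 3.1.** *The function $\Gamma$ is nonnegative, nonincreasing, convex and Lipschitz. It satisfies $\Gamma(0)>0$, $\Gamma(z)<\|K\|_2$ for $z>0$, and $\Gamma(z)\to0$ as $z\to\infty$. Moreover $\Gamma(0)\le\|K\|_2$, with equality if and only if $K\ge0$.*

**Proof.** Every $\varphi$ in (1.3) satisfies

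$$0\le\int\varphi\le1,\qquad\|\varphi\|_2\le\|K\|_2,\qquad\|\varphi\|_2^2\le\|K\|_\infty\int\varphi.$$

So $\Gamma$ is a supremum of affine functions with slopes in $[-1,0]$, one of which is zero. Also $\Gamma(z)$ is at most the maximum of $x-zx^2/\|K\|_\infty$ over $0\le x\le\|K\|_2$. Together with (3.1), this proves everything except the case of equality.

If $K\ge0$, take $\varphi=K$. In general,

$$\|\varphi\|_2^2=\int\langle K(\cdot-v),\varphi\rangle\,\mu(dv)\le\max(\|K_+\|_2,\|K_-\|_2)\,\|\varphi\|_2,$$

and the maximum is less than $\|K\|_2$ when $K$ changes sign. ∎

The function $\psi$ lets us repair a small failure of positivity. Given any $\varphi=\mu*K$ and a mollifier $\rho$, put

$$\varphi^\sharp=\rho*\varphi+\|\rho\|_\infty\,\psi*\varphi_-.$$

Since $\rho\le\|\rho\|_\infty\psi$, we have $\varphi^\sharp\ge0$. Also $\varphi^\sharp=\mu^\sharp*K$ with $\mu^\sharp=\rho*\mu+\|\rho\|_\infty\,\mu_0*\varphi_-$, and

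$$\|\mu^\sharp\|\le\|\mu\|+C_\rho\|\varphi_-\|_1,\qquad\|\varphi^\sharp-\rho*\varphi\|_i\le C_\rho\|\varphi_-\|_1\quad(i=1,2).\tag{3.2}$$

Let $\mathcal M_L$ be the set of finitely supported signed measures on $[-L,L]$ with $\|\mu\|\le1$. In the next theorem it is essential that $B$ does not depend on $L$.

**Theorem 3.1.** *Given $z\ge0$ and $\eta>0$, there is a $B$ such that for every $L$ there is a finite set $\mathcal K$ of measurable functions $k:\mathbb R\to[-z,B]$ with the following property. Whenever a function $g$ on $[-L,L]$ satisfies*

$$|\mu*g(0)|\le\|\mu*K\|_2+\eta\quad\text{for all }\mu\in\mathcal M_L,$$

*some $k\in\mathcal K$ satisfies $|g-K*k|\le\Gamma(z)+3\eta$ on $[-L,L]$.*

**Proof.** Replace the positivity constraint in (1.3) by a penalty:

$$\Gamma_B(z)=\sup\Big\{\|\varphi\|_2-z\int\varphi_+-B\int\varphi_-\ :\ \varphi=\mu*K,\ \|\mu\|\le1\Big\}.$$

Only functions with $\|\varphi_-\|_1\le\|K\|_2/B$ can give a nonnegative value. For these we use (3.2), together with $\|\varphi-\rho*\varphi\|_2\le\|K-\rho*K\|_2$ and $\int\varphi_+\ge\int\rho*\varphi$. For fixed $\rho$ the value is at most

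$$\|\varphi^\sharp\|_2-z\int\varphi^\sharp+\|K-\rho*K\|_2+O(1/B)\le\Gamma(z)+\|K-\rho*K\|_2+O(1/B).$$

Choose $\rho$, and then $B$, so that $\Gamma_B(z)\le\Gamma(z)+\eta$.

The functions $k$ with $-z\le k\le B$ form a convex, weak-star compact subset of $L_\infty$. The expression $F(k,\mu)=\mu*(K*k-g)(0)$ is affine in each variable and weak-star continuous in $k$. For $\mu\in\mathcal M_L$ and $\varphi=\mu*K$,

$$\min_kF(k,\mu)=-z\int\varphi_+-B\int\varphi_--\mu*g(0)\le\Gamma(z)+2\eta.$$

By the minimax theorem (Sion, 1958), a single $k$ gives $F(k,\mu)\le\Gamma(z)+2\eta$ for all $\mu\in\mathcal M_L$. Taking $\mu=\pm\delta_v$, we get $|g-K*k|\le\Gamma(z)+2\eta$ on $[-L,L]$.

Finally, the functions $K*k$ are uniformly bounded and equicontinuous. Choose $\mathcal K$ to give a finite $\eta$-net for their restrictions to $[-L,L]$. ∎

The rest of this section evaluates the limit and is not needed for Theorem 5.1. By (1.3), $\Gamma(z)=0$ if and only if $z\ge z^*$, where

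$$z^*=\sup\{\|\varphi\|_2/\|\varphi\|_1:\ \varphi=\mu*K\ge0,\ \varphi\ne0\}\in(0,\infty].$$

Let $\kappa$ be the supremum of $\int|g|^2$ over characteristic functions $g$ vanishing outside $[-1,1]$. Its value, $0.68698\ldots$, was found by Garsia, Rodemich and Rumsey (1969).

**Theorem 3.2.** *If $Z$ has countable boundary, then*

$$z^*=\sup\{\|\varphi\|_2:\ \varphi\text{ is a probability density and }\hat\varphi=0\text{ on }Z\}.$$

*In particular:*

*(i) $z^*=\infty$ if $Z$ is empty;*

*(ii) $z^*=\sqrt{\kappa\Omega/2\pi}$ if $Z=\{|\xi|\ge\Omega\}$;*

*(iii) $z^*=1$ if $Z=2\pi\mathbb Z\setminus\{0\}$.*

**Proof.** The transform of every $\mu*K$ vanishes on $Z$, so $z^*$ is at most the stated supremum. Conversely, let $\varphi$ be a density with $\hat\varphi=0$ on $Z$, and choose $\varphi_j=\mu_j*K\to\varphi$ in $L_1$. Then $\|(\varphi_j)_-\|_1\to0$, so (3.2) gives $\varphi_j^\sharp\to\rho*\varphi$ in both $L_1$ and $L_2$. Hence $z^*\ge\|\rho*\varphi\|_2$. Shrinking the support of $\rho$ gives $z^*\ge\|\varphi\|_2$.

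Now (i) is immediate, and (ii) follows from Plancherel's theorem. In (iii), the Fourier coefficients of $\sum_j\varphi(w+j)$ show that this sum equals one almost everywhere. Thus $\varphi\le1$ and $\|\varphi\|_2\le1$, with equality for the indicator of a unit interval. ∎

For the rectangular kernel, (iii) gives $\|\varphi\|_2\le\int\varphi\le1$ in (1.3), with equality at $\varphi=K$. Therefore $\Gamma(z)=(1-z)_+$.

For the Epanechnikov kernel $K(w)=\frac34(1-w^2)_+$ we have $\frac23K''=\delta_{-1}+\delta_1-1_{[-1,1]}$. The function $\varphi=(\frac23\rho''+1_{[-3,3]})*K$ therefore satisfies $\varphi\ge\rho(\cdot-1)$ and $\int\varphi=6$. Since $\|\rho\|_2$ can be arbitrarily large, $z^*=\infty$.

**Theorem 3.3.** *If $K$ is the standard normal density, then $\log\Gamma(z)\sim-2\pi^2z^4/\kappa^2$ as $z\to\infty$.*

**Proof.** Put $G=\sqrt{\kappa/2\pi}$. We begin with a concentration-compactness argument. Consider sequences of nonnegative integrable $\varphi_j$ with $\|\varphi_j\|_2=1$ and $\int_{|\xi|>1}|\hat\varphi_j|^2\to0$. Let $\ell<\infty$ be the infimum of $\liminf\|\varphi_j\|_1$ over all such sequences. We claim that $\ell\ge1/G$.

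By diagonal selection, take such a sequence with $\|\varphi_j\|_1\to\ell$. Define $l_j$ by $\hat l_j=\hat\varphi_j1_{[-1,1]}$. The $l_j$ are uniformly bounded and uniformly Lipschitz, and $\|\varphi_j-l_j\|_2\to0$. Also $\int\varphi_jl_j\to1$, so $\|l_j\|_\infty$ stays away from zero. After translating and passing to a subsequence, $\varphi_j$ therefore converges almost everywhere and weakly in $L_2$ to some $g\ne0$. This $g$ is nonnegative and integrable, and $\hat g$ vanishes outside $[-1,1]$. Hence $\|g\|_2\le G\|g\|_1$.

By dominated convergence, $(\varphi_j-g)_-\to0$ in $L_1$ and $L_2$. So the functions $(\varphi_j-g)_+$ have $L_1$ norm $\ell-\|g\|_1+o(1)$ and $L_2$ norm at least $1-\|g\|_2-o(1)$. Their transforms tend to zero in $L_2$ outside $[-1,1]$. The definition of $\ell$ gives $\ell-\|g\|_1\ge\ell(1-\|g\|_2)$. Thus $\|g\|_1\le\ell\|g\|_2\le\ell G\|g\|_1$, which proves the claim.

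Now let $\Omega=\alpha z^2/G^2$, with $0<\alpha<1$ fixed. If $\varphi$ gives a positive value in (1.3), then $\sqrt\Omega\,\|\varphi\|_1\le\sqrt\alpha\,\|\varphi\|_2/G$. The claim, applied after dilating by $\Omega$, yields a constant $c_\alpha>0$ with

$$c_\alpha\|\varphi\|_2^2\le\int_{|\xi|>\Omega}|\hat\varphi|^2\le\int_{|\xi|>\Omega}e^{-\xi^2}\,d\xi.$$

Hence $\Gamma(z)=O(e^{-\Omega^2/2})$.

Next fix $\alpha>1$. Choose a density $g$ with $\|g\|_2>G/\sqrt\alpha$ whose transform is smooth and supported in $[-1,1]$. To obtain one, multiply a nearly extremal density by a very wide nonnegative Schwartz function with compactly supported transform, and rescale. The function $\varphi(w)=\Omega g(\Omega w)$ has $\|\varphi\|_2-z\int\varphi\ge cz$ with $c>0$. It equals $\mu*K$ for $\hat\mu=\hat\varphi\,e^{\xi^2/2}$, and

$$\|\mu\|\le C(\|\hat\mu\|_2+\|\hat\mu'\|_2)=O(\Omega^2e^{\Omega^2/2}).$$

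Hence $\log\Gamma(z)\ge-(1+o(1))\Omega^2/2$. Let $\alpha\to1$ in both bounds. ∎

## 4. Two Lemmas.

Fix $L,\eta>0$, a sequence $n'\le n$, and nonrandom points $y_j\in I$ whose number is $O(\tau)$. Call $j$ *$c$-exceptional* if

$$|\mu*K*W_{n'}(y_j)|>(c\|\mu*K\|_2+\eta)\sqrt{p(y_j)}\quad\text{for some }\mu\in\mathcal M_L.$$

The case $c=1$ of the first lemma is a form of the upper half of the functional law of Deheuvels and Mason (1992).

**Lemma 4.1.** *For $0\le c\le1$ there is an $\varepsilon>0$ such that w.h.p. at most $\tau^{1-c^2-\varepsilon}$ indices are $c$-exceptional. In particular, w.h.p. none is $1$-exceptional.*

**Proof.** Given $\delta>0$, choose $\rho$ with $\|K-\rho*K\|_2\le\delta$. The set $\{\rho*\mu:\mu\in\mathcal M_L\}$ is totally bounded in $L_1$. So there are $\mu_1,\dots,\mu_N\in\mathcal M_L$ such that each $\mu\in\mathcal M_L$ has $\|\rho*(\mu-\mu_i)\|_1\le\delta$ for some $i$. For this $i$ write

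$$(\mu-\mu_i)*K=(\mu-\mu_i)*(K-\rho*K)+\rho*(\mu-\mu_i)*K.$$

The $L_2$ norm of this function is at most $C\delta$. By Lemma 2.1, applied to $K$ and $K-\rho*K$, w.h.p. its convolution with $W_{n'}$ is bounded by $C\delta$ on $I$, for all $\mu$ at once. Here $C$ does not depend on $\delta$.

For small $\delta$, therefore, w.h.p. every $c$-exceptional $j$ satisfies

$$|\mu_i*K*W_{n'}(y_j)|>(c\|\mu_i*K\|_2+\eta/2)\sqrt{p(y_j)}$$

for some $i$. By Lemma 2.2(i), the expected number of such $j$ is at most $\tau^{1-(c+\eta')^2+o(1)}$, where $\eta'=\eta/(2\|K\|_2)$. Markov's inequality gives the result with $\varepsilon=\eta'^2/2$. ∎

The measures in (1.3) need not have compact support, and truncating them may destroy positivity. To control the error, put $\|g\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|g|$. This norm dominates the $L_1$ and $L_2$ norms, and $\|\rho*g\|_*\le C_\rho\|g\|_1$. For $\varphi=\mu*K$, let $\mu_T$ be the restriction of $\mu$ to $[-T,T]$ and put $\varphi_T=\rho*\mu_T*K$. Then

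$$\lim_{T\to\infty}\|\varphi_T-\rho*\varphi\|_*=0,\qquad\varphi_T(w)=o(1/|w|)\ \text{ as }|w|\to\infty.\tag{4.1}$$

The second assertion, in which $T$ is fixed, follows from (B) because $\rho*\mu_T$ is bounded and has compact support.

**Lemma 4.2.** *Let $\nu$ be a positive measure with $\nu(\mathbb R)\le C_1\tau$ and $|K*\nu|\le C_1$ on $I$. Let $d(y)$ be the distance from $y$ to the complement of $I$. Then*

$$d(y)\,\nu([y,y+1])\le C_2\tau\quad\text{for all }y,$$

*where $C_2$ depends only on $C_1$, $K$ and $b-a$.*

**Proof.** Put $N(y)=\nu([y,y+1])$ and $Q=\sup_y d(y)N(y)<\infty$. Fix a mollifier and apply (4.1) to $\psi$. Since $\rho*\psi\ge1_{[-1,0]}$, we can fix $T$ so that $e=(1_{[-1,0]}-\psi_T)_+$ satisfies

$$\|e\|_*\le\tfrac14,\qquad e(w)\le C/(1+|w|).$$

If $d=d(y)\le T+1$, then $dN(y)\le C\tau$. Otherwise the hypothesis gives $|\psi_T*\nu(y)|\le C$, and so

$$N(y)\le C+e*\nu(y)\le C+\sum_jN(y-j-1)\sup_{[j,j+1]}e.$$

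When $|j+1|\le d/2$ we have $N(y-j-1)\le2Q/d$, so these terms contribute at most $Q/(2d)$. In the other terms the supremum is at most $C/d$, and $\sum_jN(y-j-1)\le2C_1\tau$. Since $d\le(b-a)\tau$, we get $dN(y)\le Q/2+C\tau$ in every case. Hence $Q\le2C\tau$. ∎

## 5. The Best Subsample.

**Theorem 5.1.** *Assume (A)–(C), and let $r_n$ satisfy*

$$\frac{r_n}{\sqrt{2n\tau\log\tau}}\to\theta\in[0,\infty),\qquad\frac{\log^+(r_n\sqrt{\tau/n})}{\log\tau}\to\gamma\in[0,1],$$

*so that $\gamma=1$ whenever $\theta>0$. Then, in probability,*

$$M_n(r_n)\to\max\{\sqrt{1-\gamma}\,\|K\|_2,\ \Gamma(\theta\sqrt{f_0})\}.\tag{5.1}$$

*If $\gamma<1$, then also*

$$M_n^+(r_n)\to\sqrt{1-\gamma}\,\|K\|_2.\tag{5.2}$$

*Each limit is attained by a randomized rule that knows $n$ and $f$, and keeps or discards each observation before seeing the next.*

**Proof.** By (2.2) we may work with $\Delta_R$. In the two lower bounds, all error terms are uniform over $|R|\le r_n$.

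*First lower bound.* Suppose that $\gamma<1$. Fix $c>0$ and $\gamma'$ with $\gamma<\gamma'<1-c^2$, an interval $[a',b']\subset(a,b)$, and $\varphi=\rho*K$. By Lemma 2.2(ii), w.h.p. more than $\tau^{\gamma'}$ integers $y\in[a'\tau,b'\tau]$ have $\varphi*W_n(y)>c\|\varphi\|_2\sqrt{p(y)}$. On the other hand,

$$\sum_{y\in\mathbb Z}|\varphi*\nu_R(y)|\le\|\varphi\|_*\,r_n/s\le\tau^{\gamma+o(1)}.$$

So, whatever $R$ is, one of those integers has $\varphi*\nu_R(y)=o(1)$. Since $t_R=o(1)$, at that integer

$$\rho*(\sqrt p\,\Delta_R)(y)\ge c\|\varphi\|_2\sqrt{p(y)}-o(1).$$

As $\rho$ is a probability density, $\sup_I\Delta_R\ge c\|\rho*K\|_2-o(1)$. Let $c\uparrow\sqrt{1-\gamma}$ and shrink the support of $\rho$. This gives the lower bound $\sqrt{1-\gamma}\,\|K\|_2$ in both (5.1) and (5.2). For $\gamma=1$ that bound in (5.1) is trivial.

*Second lower bound.* Since $\Gamma\le\|K\|_2$, we need only consider sets $R$ with $\sup_I|\Delta_R|\le\|K\|_2$. By Lemma 2.1 and (2.1), w.h.p. all the corresponding measures $\nu_R$ satisfy the hypotheses of Lemma 4.2 with one constant $C_1$.

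Fix $[a',b']\subset(a,b)$. By that lemma there are $\delta>0$ and $C_3$ such that every unit interval within distance $\delta\tau$ of $[a'\tau,b'\tau]$ has $\nu_R$-mass at most $C_3$. Take any nonzero $\varphi=\mu*K\ge0$ with $\|\mu\|\le1$, and take $T$ so large that $\int\varphi_T>0$. For $y\in[a'\tau,b'\tau]$, split the integral $(\varphi_T)_-*\nu_R(y)$ at distance $\delta\tau$ from $y$. On the near part use $(\varphi_T)_-\le|\varphi_T-\rho*\varphi|$. On the far part use (4.1) and $\nu_R(\mathbb R)\le C_1\tau$. The result is

$$\varphi_T*\nu_R(y)\ge-C_3\|\varphi_T-\rho*\varphi\|_*-o(1).\tag{5.3}$$

Fix $0<c<1$. By Lemma 2.2(ii), w.h.p. some $y\in[a'\tau,b'\tau]$ has $-\varphi_T*W_n(y)>c\|\varphi_T\|_2\sqrt{p(y)}$. The measure $\rho*\mu_T$ has compact support and norm at most one, so (2.1) gives

$$(\sqrt{p(y)}+o(1))\sup_I|\Delta_R|\ \ge\ -\varphi_T*W_n(y)-t_R\,\varphi_T*p(y)+\varphi_T*\nu_R(y).$$

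Let $f_1$ be the maximum of $f$ on $[a',b']$. By (2.3), (5.3) and $t_R\le\theta+o(1)$,

$$\sup_I|\Delta_R|\ge c\|\varphi_T\|_2-\theta\sqrt{f_1}\int\varphi_T-C_3f_0^{-1/2}\|\varphi_T-\rho*\varphi\|_*-o(1).$$

Let $T\to\infty$ and $c\uparrow1$, then shrink the support of $\rho$, and take the supremum over $\varphi$. This gives the lower bound $\Gamma(\theta\sqrt{f_1})$. Since $[a',b']$ can be chosen with $f_1$ arbitrarily close to $f_0$, we obtain $\Gamma(\theta\sqrt{f_0})$.

*Local corrections.* We turn to the upper bound. Fix $\eta>0$. If $\theta=0$ let $\theta'=0$, and otherwise fix $0<\theta'<\theta$. Put

$$z=\theta'\sqrt{f_0},\qquad c=\sqrt{1-\gamma},\qquad D=\max\{c\|K\|_2,\Gamma(z)\}.$$

Take $B$ from Theorem 3.1, enlarged so that $B\ge\max(z,\|K\|_2+\eta)$. Then choose $L$ so that

$$\frac{B\|f\|_\infty}{f_0}\int|K(v)|\min(2,4|v|/L)\,dv\le\eta.\tag{5.4}$$

Let $n'=n-\lceil\delta n\rceil$. By Lemma 2.1 we may fix $\delta>0$ so small that w.h.p.

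$$\sup_I|K*(W_n-W_{n'})|\le\eta\sqrt{f_0}.\tag{5.5}$$

Choose equally spaced points $a\tau=y_0<\dots<y_J=b\tau$ with spacing $L_n\in[L/2,L]$. Put $\sigma_j=\sqrt{p(y_j)}$ and $\chi_j(u)=(1-|u-y_j|/L_n)_+$. The sum $\sum\chi_j$ equals one on $I$ and is at most one everywhere, and

$$\sum_j|\chi_j(u-v)-\chi_j(u)|\le\min(2,4|v|/L).\tag{5.6}$$

Keep the first $n'$ observations. By Lemma 4.1, w.h.p. no index is $1$-exceptional and at most $\tau^{\gamma-\varepsilon}$ indices are $c$-exceptional. If this event fails, discard nothing. Suppose from now on that it holds.

For each $c$-exceptional $j$, apply Theorem 3.1 to $g(v)=K*W_{n'}(y_j+v)/\sigma_j$. Take the first suitable $k\in\mathcal K$ and set $k_j=k(\cdot-y_j)$. For the other indices set $k_j=0$. In both cases

$$|K*W_{n'}(u)-\sigma_j\,K*k_j(u)|\le(D+3\eta)\sigma_j\quad\text{for }|u-y_j|\le L.\tag{5.7}$$

*Joining the corrections.* Define

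$$q=\theta'+\sum_j\chi_jk_j/\sigma_j.$$

Since $k_j/\sigma_j\ge-z/\sqrt{f_0}=-\theta'$, we have $0\le q\le\theta'+B/\sqrt{f_0}$. For $u\in I$,

$$K*(pq-\theta'p)(u)=\sum_j\sigma_j^{-1}\int K(v)\,\chi_j(u-v)\,k_j(u-v)\,p(u-v)\,dv.$$

Replacing $\chi_j(u-v)$ by $\chi_j(u)$ changes this by at most $\eta\sqrt{f_0}$, by (5.4) and (5.6). Only indices with $|u-y_j|\le L$ then remain. Replacing $p(u-v)$ by $\sigma_j^2$ makes a further change that is uniformly $o(1)$, as in (2.3). What is left is $\sum_j\chi_j(u)\sigma_j\,K*k_j(u)$. Averaging (5.7) with the weights $\chi_j(u)$, we get

$$|K*(W_{n'}+\theta'p-pq)|\le(D+4\eta+o(1))\sqrt p\quad\text{on }I.\tag{5.8}$$

*The deletions.* Discard each observation $i>n'$, when it arrives, with probability $\tau s\,q(Y_i)/(n-n')$, using independent coins. This probability is $O(s/m)=o(1)$. Given the first $n'$ observations, the discarded points are independent in the sense of Lemma 2.1, with total mean density $spq=o(m)$. That lemma gives

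$$\sup_I|K*(\nu_R-pq)|=o_P(1).\tag{5.9}$$

Conditionally, $|R|$ is binomial with mean

$$s\int pq=\theta'\tau s+O(s\tau^{\gamma-\varepsilon}).$$

If $\theta>0$, then $t_R\to\theta'<\theta$ in probability. If $\theta=0$ and $\gamma>0$, the mean is $o(r_n)$. If $\gamma=0$, there are no exceptional indices and $R$ is empty. In every case $t_R\to\theta'$ in probability and w.h.p. $|R|\le r_n$. We make the rule refuse any deletion that would exceed $r_n$, which w.h.p. changes nothing.

By (2.1),

$$\sqrt p\,\Delta_R=K*(W_{n'}+\theta'p-pq)+K*(W_n-W_{n'})+(t_R-\theta')K*p-K*(\nu_R-pq).$$

Hence (5.5), (5.8) and (5.9) give $\sup_I|\Delta_R|\le D+5\eta+o_P(1)$. Let $\eta\to0$ and $\theta'\to\theta$. Since $\Gamma$ is continuous, (5.1) follows.

For (5.2) we have $\theta'=0$, and we take $k_j\equiv B$ at the $c$-exceptional indices. No index is $1$-exceptional and $B\ge\|K\|_2+\eta$, so (5.7) holds without the absolute value and with $D=c\|K\|_2$. The rest of the argument gives $\sup_I\Delta_R\le c\|K\|_2+5\eta+o_P(1)$, as required.

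In either case, letting the parameters vary sufficiently slowly with $n$ gives one sequence of rules that attains the limit. ∎

The lower bounds used only that $\nu_R$ is a positive measure of mass $t_R\tau\le r_n/s$. The limits are therefore unchanged if the observations may be given arbitrary weights in $[0,1]$ with sum at least $n-r_n$, the estimate being normalized by that sum.

**Corollary 5.1.** *Assume (A)–(C), and let $0\le r_n<n$ be arbitrary. All limits below are in probability.*

*(i) If $K\ge0$, then $M_n(r_n)\to\|K\|_2$ if and only if $r_n=o(\sqrt{n\tau\log\tau})$.*

*(ii) If $K$ changes sign, then $M_n(r_n)\to\|K\|_2$ if and only if $r_n\le\tau^{o(1)}\sqrt{n/\tau}$. For every $K$, this condition is necessary and sufficient for $M_n^+(r_n)\to\|K\|_2$.*

*(iii) $M_n(r_n)\to0$ if and only if*

$$\liminf_{n\to\infty}\frac{r_n}{\sqrt{2n\tau\log\tau}}\ge\frac{z^*}{\sqrt{f_0}}.$$

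**Proof.** Theorem 5.1 holds along subsequences, and $M_n(r)$ and $M_n^+(r)$ are nonincreasing in $r$. Pass to a subsequence on which $\theta\in[0,\infty]$ exists, and on which $\gamma$ exists if $\theta$ is finite. For finite $\theta$ the assertions about $M_n$ follow from (5.1), Lemma 3.1 and the definition of $z^*$. For $\theta=\infty$, monotonicity and $\Gamma(z)\to0$ give $M_n(r_n)\to0$. The assertion about $M_n^+$ follows from (5.2), after decreasing $r_n$ if necessary so that $\gamma<1$. ∎

## Abstract

We find the limit in probability of the least normalized maximum deviation of a kernel density estimate from the full-sample mean, when $O(\sqrt{n\tau\log\tau})$ observations may be discarded. The density is bounded, and is positive and continuous near the interval considered. The kernel is Lipschitz or of bounded variation and satisfies a mild tail condition. The bandwidth $1/\tau$ satisfies $\tau\log\tau=o(n)$ and $\log n=O(\log\tau)$. The limit is given by an extremal problem for nonnegative convolutions of the kernel with signed measures, and is attained by a sequential rule that knows the density. Woodroofe's two-sided constant cannot be lowered by $o(\sqrt{n\tau\log\tau})$ deletions if and only if the kernel is nonnegative.
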